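# Hypervolume Knowledge Gradient with Correlated Objectives: Two Characterizations of Independence and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypervolume knowledge gradient (HV-KG) scores an experiment by the expected change in the hypervolume of the posterior mean. It is defined for any multi-output Gaussian process. We ask which correlations between objectives it can tolerate, and show that in two basic senses the answer is none. For smooth nondegenerate priors, decoupled HV-KG is non-negative on every dataset if and only if the objectives are independent. On a finite search space with noisy coupled evaluations, HV-KG almost surely identifies the best set of designs at an exponential rate if and only if the objectives are independent. In a generic two-objective separable model, any positive correlation makes convergence slower than every polynomial, and any negative correlation prevents it. Clamping the hypervolume change at zero gives the slow rate for every prior. In contrast, drawing a separate fantasy for each objective restores non-negativity and exponential convergence. We also prove a necessary and sufficient Gaussian comparison theorem for expected hypervolume.

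## 1. Introduction

Daulton et al. (2023) introduced HV-KG for multi-objective Bayesian optimization with partial information, for example when objectives can be evaluated one at a time. Their experiments model the objectives independently. A natural next step is to model their correlation, so that measuring a cheap objective says something about an expensive one. The definition of HV-KG allows this without modification. Does the method still work?

Consider three designs and two objectives with unit variances. Let the prior be separable, with correlation $1/2$ between objectives and $1/2$ between distinct designs, so that all prior covariances are positive. Suppose $f^1(x_1)$ and $f^2(x_2)$ have been observed exactly. Then $f^2(x_1)$ has posterior variance $3/5$, covariance $-1/20$ with $f^1(x_3)$, and covariance $1/5$ with $f^2(x_3)$. Observing it moves the two predictions at $x_3$ in opposite directions. As the prior means at $x_3$ grow, the HV-KG of this observation tends to $-1/60$.

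We show that every smooth nondegenerate model with correlated objectives has such an example. We also show that correlation distorts the long-run behavior of the policy, even where the acquisition values are positive. The model is correctly specified and inference is exact throughout.

**Contributions**

1. We determine exactly when one Gaussian perturbation gives larger expected hypervolume than another at every mean (Theorem 4.1).
2. We characterize independence by the sign of decoupled HV-KG, and classify separable priors under coupled evaluation (Theorems 5.2 and 5.3).
3. We characterize independence by the convergence rate of HV-KG, and quantify the effects of correlation and clamping (Theorems 6.1–6.3).
4. We give a variant that keeps the correlated posterior and avoids both defects (Theorem 7.1).

Proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Hypervolume

We maximize $M\ge2$ objectives and place the reference point at the origin. For an array $Y=(y_i^m)$ with rows $y_i\in\mathbb R^M$, the hypervolume $\mathrm{HV}(Y)$ is the volume of $\bigcup_i\{z:0\le z\le y_i\}$. Fix an integer $N_p\ge1$. For a continuous function $\mu$ from the search space $\mathcal X$ to $\mathbb R^M$, let
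$$V(\mu)=\max_{X\subseteq\mathcal X,\ |X|\le N_p}\mathrm{HV}(\mu(X)).$$

### 2.2. Multi-Output Models and HV-KG

The objective $f$ has a Gaussian process prior with mean $\mu_0$. The prior is *separable*, written $B\otimes k$, if $\mathrm{Cov}(f^a(x),f^b(x'))=B_{ab}k(x,x')$.

A *query* $q=(x,m)$ returns $f_q=f^m(x)$ plus independent Gaussian noise of known variance $\sigma_m^2\ge0$. A *decoupled* evaluation is one query. A *coupled* evaluation queries all objectives at one design.

A proposed experiment changes the posterior mean from $\mu$ to $\mu+G$, where $G$ is a centered Gaussian field. Its covariance $\Gamma^{ab}(x,x')$ depends on which queries are made but not on the observed values. HV-KG and its clamped version are
$$\alpha=\mathbb E\,V(\mu+G)-V(\mu),\qquad \alpha^+=\mathbb E\,[V(\mu+G)-V(\mu)]_+ .$$
Daulton et al. (2023, footnote 4) use the clamped numerator in their cost-weighted variants.

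## 3. Related Work

The single-objective knowledge gradient is non-negative by Jensen's inequality. Its consistency is treated by Frazier et al. (2008) and Bect et al. (2019). Buckingham et al. (2023) prove both properties for decoupled objectives under linear scalarizations. These arguments use convexity, which hypervolume lacks.

Daulton et al. (2023, Appendix C) prove non-negativity for a more expensive acquisition function based on expected hypervolume. They leave the sign of HV-KG under Gaussian priors open. We know of no earlier analysis of how correlation or clamping affects its allocation. Our method of deriving allocations from the decay of acquisition values follows Ryzhov (2016). Shah and Ghahramani (2016) and Renganathan and Bachman (2026) use correlated surrogates with other acquisition functions.

Expected hypervolume improvement for one candidate with independent objectives increases with the variances (Emmerich et al., 2011; Emmerich, 2026). Deutz et al. (2022) compute the hypervolume Hessian in general position. The closest work to Theorem 4.1 is Trappler (2026). He obtains the sum (1) below as the covariance correction to expected hypervolume for two objectives, when the points keep their order and remain nondominated. Our theorem allows any number of objectives and arbitrary changes of dominance, and includes a converse.

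Sufficiency in Theorem 4.1 for one objective is the Sudakov–Fernique inequality with arbitrary means (Vitale, 2000). We use standard Gaussian interpolation (Müller, 2001) and the soft-maximum calculation of Chatterjee (2005). The path identity in the proof of Theorem 5.2 is of the kind studied by Jones and West (2005).

## 4. Comparing Expected Hypervolumes

For a square matrix $A$ and distinct indices $i_1,\dots,i_s$, define the *staircase sum*
$$\mathrm{St}(A;i_1,\dots,i_s)=\sum_{l=1}^sA_{i_li_l}-\sum_{l=1}^{s-1}A_{i_li_{l+1}}.\tag{1}$$
Its terms correspond to the outer and inner corners of a two-objective Pareto frontier.

**Theorem 4.1.** *Let $G,G'$ be centered Gaussian $K\times M$ arrays, and put*
$$\Delta^{ab}_{ij}=\mathbb E\,G'^a_iG'^b_j-\mathbb E\,G^a_iG^b_j .$$
*Then $\mathbb E\,\mathrm{HV}(Y+G')\ge\mathbb E\,\mathrm{HV}(Y+G)$ for every $Y$ if and only if both conditions below hold.*

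*(a) $\Delta^{aa}_{ii}\ge0$ and $\Delta^{aa}_{ii}+\Delta^{aa}_{jj}-2\Delta^{aa}_{ij}\ge0$ for all $a,i,j$.*

*(b) Every staircase sum of $\Delta^{ab}$ is non-negative, for all $a\ne b$.*

If $A$ is the covariance matrix of a vector $g$, then
$$\mathrm{St}(A;i_1,\dots,i_s)=\tfrac12\sum_{l=0}^s\mathrm{Var}(g_{i_l}-g_{i_{l+1}})\ge0,\tag{2}$$
where $g_{i_0}=g_{i_{s+1}}=0$. Thus, under a separable posterior $B\otimes k$, expected hypervolume improvement over a fixed frontier is nondecreasing in every entry of $B$. This holds for every batch size and every $M$.

Applying the theorem to the set that currently attains $V(\mu)$ gives a criterion for HV-KG.

**Corollary 4.2.** *Suppose that for all $a\ne b$, every staircase sum of $\Gamma^{ab}$ on at most $N_p$ designs is non-negative. Then $\alpha\ge0$. In particular, $\alpha\ge0$ when the objectives are independent.*

## 5. The Sign of HV-KG

Many correlated updates satisfy Corollary 4.2. Non-negativity after *every* dataset is much more restrictive.

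**Definition 5.1.** Let $\mathcal X\subset\mathbb R^d$ be a compact box with nonempty interior. A prior is *regular* if $\mu_0$ is continuous, $f-\mu_0$ is a Gaussian element of $C^2(\mathcal X;\mathbb R^M)$, and every nonzero continuous linear functional of this element has positive variance.

Examples include $B\otimes k$ with $B$ positive definite and $k$ Matérn-5/2 or squared exponential. These priors have $C^2$ paths. A functional is a compactly supported distribution, and its variance is positive because the spectral density is.

**Theorem 5.2.** *Fix a regular prior, any noise variances, and any $N_p\ge1$. Decoupled HV-KG is non-negative for every dataset and query if and only if $f^1,\dots,f^M$ are independent processes. Otherwise there is a fixed finite list of queries after which, with positive probability, some query has $\alpha<0$.*

The harmful query in the proof is an ordinary one. It measures a missing objective at a design where another objective has already been measured.

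With coupled evaluations, separable models tolerate some correlation in the absence of noise.

**Theorem 5.3.** *Let the prior be regular and equal to $B\otimes k$, and let all evaluations be coupled.*

*(i) If every $\sigma_m=0$, HV-KG is always non-negative if and only if every entry of $B$ is non-negative.*

*(ii) If every $\sigma_m>0$, HV-KG is always non-negative if and only if $B$ is diagonal.*

## 6. The Convergence Rate of HV-KG

Now let $\mathcal X=\{1,\dots,K\}$ with $N_p<K$. The array $f$ is drawn from a Gaussian prior with nonsingular covariance, which may correlate designs and objectives arbitrarily. Evaluations are coupled and every $\sigma_m>0$. At each step the policy evaluates a design with the largest acquisition value.

Let $X(y)$ be a smallest set attaining $V(y)$, with ties broken by a fixed order. After $t$ evaluations, with data $\mathcal D_t$ and posterior mean $\mu_t$, the posterior probability of a wrong recommendation is
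$$p_t=\mathbb P\big(X(\mu_t)\ne X(f)\mid\mathcal D_t\big).$$
Constants in asymptotic statements may depend on the sample path. The event $V(f)>0$ says that some design beats the reference point in every objective.

### 6.1. Correlation

**Theorem 6.1.** *Let $N_p\ge2$ and select designs by $\alpha$.*

*(i) If the objectives are independent, then $p_t=e^{-\Theta(t)}$ almost surely.*

*(ii) Otherwise, with positive probability, there is $C<\infty$ such that $p_t\ge e^{-C\sqrt t}$ for infinitely many $t$.*

The reason is a difference of scales. After $n$ evaluations of a design, the chance that one more changes the recommendation is exponentially small in $n^2$. Correlation adds a term to $\alpha$ that is only polynomially small, and this term takes over the allocation.

For the usual two-objective model, the failure is more severe.

**Theorem 6.2.** *Let $M=2$, let the prior be $B\otimes k$, and select designs by $\alpha$. Assume the matrix $k^{-1}$ is diagonal or has no zero entries. Almost surely on $\{V(f)>0\}$:*

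*(i) If $B_{12}>0$, some design receives $O(\sqrt{\log t})$ evaluations, and $p_t\ge e^{-O(\sqrt{\log t})}$. For diagonal $k$, $p_t=e^{-\Theta(\sqrt{\log t})}$.*

*(ii) If $B_{12}<0$, some design is evaluated only finitely often, and $\inf_tp_t>0$.*

### 6.2. Clamping

Clamping removes negative values, but it slows convergence even when the objectives are independent.

**Theorem 6.3.** *Select designs by $\alpha^+$. For every prior, $p_t=e^{-\Theta(\sqrt{\log t})}$ almost surely on $\{V(f)>0\}$. Moreover, for every $\varepsilon>0$,*
$$t^\varepsilon\,\mathbb E\big[V(f)-\mathrm{HV}(f(X(\mu_t)))\big]\to\infty .$$

## 7. One Fantasy per Objective

Draw independent copies $G_{[1]},\dots,G_{[M]}$ of the update, and take objective $m$ from copy $m$. Define *split HV-KG* by
$$\tilde G=(G^1_{[1]},\dots,G^M_{[M]}),\qquad\tilde\alpha=\mathbb E\,V(\mu+\tilde G)-V(\mu).$$
The posterior is still computed from the correlated model. Each objective keeps its correct update distribution, so a query still gets credit for what it reveals about other objectives. A Monte Carlo estimate needs the same number of hypervolume computations per sample as HV-KG.

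**Theorem 7.1.** *For every prior and experiment, $\tilde\alpha\ge0$. If the objectives are independent, $\tilde\alpha=\alpha$. In the setting of Section 6, selecting designs by $\tilde\alpha$ gives every design $\Theta(t)$ evaluations and gives $p_t=e^{-\Theta(t)}$, almost surely, for every prior.*

## 8. Discussion

Independent modeling of the objectives is essential to two basic properties of HV-KG. Splitting the fantasies recovers both without changing the model.

The results concern exact acquisition values, and we report no experiments. Theorem 5.2 does not say how often negative values occur in a typical run. The rate results cover finite search spaces and coupled evaluations. Rates for continuous spaces or decoupled evaluations remain open, as does the extension of Theorem 5.3 to nonseparable priors.

## A. Theoretical Results

### A.1. Preliminaries

**Local polynomials.** Inclusion–exclusion gives
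$$\mathrm{HV}(Y)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\prod_m\Big(\min_{i\in J}y_i^m\Big)_+ .\tag{3}$$
So $\mathrm{HV}$ and $V$ are positively homogeneous of degree $M$, with local Lipschitz constants of polynomial growth. Rescaling an objective by a positive number multiplies them by that number. We may therefore normalize positive noise variances to one.

Away from the hyperplanes $y_i^m=0$ and $y_i^m=y_j^m$, hypervolume is locally a *multilinear* polynomial $P$: each monomial has exactly one factor from each objective. Write $P^{ab}_{ij}=\partial^2P/\partial y_i^a\partial y_j^b$. Wick's formula gives
$$\mathbb E\,P(Y+G)-P(Y)=\sum_{a<b}\sum_{i,j}P^{ab}_{ij}(Y)\,\Gamma^{ab}_{ij}+R.\tag{4}$$
Each term of $R$ has degree at most $M-4$ in $Y$ and contains at least two covariances between different objectives.

**Slices.** Fix a set of objectives and a positive level $z^m$ for each remaining objective. The corresponding slice of the dominated region is the lower-dimensional region dominated by the rows that reach all those levels. Hypervolume is the integral of the slice volumes over the levels.

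A slice in one objective $a$ has length $\max(0,\max_{i\in I}y_i^a)$, where $I$ depends only on the other objectives. Hence **$\mathrm{HV}$ and $V$ are convex in each objective separately**.

A slice in two objectives $a,b$ has, in general position, area
$$\sum_{l=1}^sy^a_{i_l}\big(y^b_{i_l}-y^b_{i_{l+1}}\big),\qquad y^b_{i_{s+1}}=0.\tag{5}$$
Here $i_1,\dots,i_s$ are its positive nondominated rows in increasing order of $y^a$.

**Staircase configurations.** Given $a\ne b$ and distinct $i_1,\dots,i_s$, define $Y_\varepsilon$ by
$$y^a_{i_l}=\varepsilon l,\qquad y^b_{i_l}=\varepsilon(s+1-l),\qquad y^m_{i_l}=1+\varepsilon l\quad(m\ne a,b),$$
with all other rows negative. Let $P$ be the local polynomial at $Y_\varepsilon$. By (3) and (5), as $\varepsilon\downarrow0$,
$$\sum_{i,j}P^{ab}_{ij}(Y_\varepsilon)A_{ij}\to\mathrm{St}(A;i_1,\dots,i_s)\tag{6}$$
for every matrix $A$. Second derivatives for any other pair of objectives tend to zero, because they retain a factor from objective $a$ or $b$.

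### A.2. Proof of the Comparison Theorem

**Proof of Theorem 4.1.** *Sufficiency.* Put $\mathcal L^{ab}=\sum_{i,j}\Delta^{ab}_{ij}\,\partial^2/\partial y_i^a\partial y_j^b$. We claim that $\mathcal L^{ab}\mathrm{HV}\ge0$ as a distribution. By Fubini, it suffices to check this on slices.

For $a=b$, add an index $0$ with $y_0^a=0$ and zero entries in $\Delta$. The slice length is the uniform limit, as $\beta\to\infty$, of $\beta^{-1}\log\sum_{i\in I\cup\{0\}}e^{\beta y_i^a}$. With probability weights $\pi_i\propto e^{\beta y_i^a}$, applying $\mathcal L^{aa}$ to this function gives
$$\frac\beta2\sum_{i,j}\pi_i\pi_j\big(\Delta^{aa}_{ii}+\Delta^{aa}_{jj}-2\Delta^{aa}_{ij}\big)\ge0 .$$

For $a\ne b$, formula (3) writes the slice area as a signed sum of products of a Lipschitz function of $y^a$ and a Lipschitz function of $y^b$. Its mixed distributional derivatives are therefore bounded functions, equal almost everywhere to the classical derivatives. By (5), applying $\mathcal L^{ab}$ gives zero or a staircase sum almost everywhere. This proves the claim.

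Let $F$ be a mollification of $\mathrm{HV}$ by a non-negative, compactly supported kernel. Take $G,G'$ independent and put $W_\theta=Y+\sqrt{1-\theta}\,G+\sqrt\theta\,G'$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\,F(W_\theta)=\frac12\sum_{a,b}\mathbb E\,(\mathcal L^{ab}F)(W_\theta)\ge0 .$$
Integrate over $\theta\in(0,1)$ and remove the mollification by dominated convergence.

*Necessity of (b).* Take $Y=\lambda Y_\varepsilon$. Hypervolume equals $P$ on a ball around $Y$ whose radius is proportional to $\lambda$. Replacing it by $P$ therefore causes an exponentially small error in expectation. Apply (4), divide by $\lambda^{M-2}$, and let $\lambda\to\infty$. Then let $\varepsilon\downarrow0$ and use (6).

*Necessity of (a).* Let row $i$ of $Y$ consist of ones. Let row $j$ have entry $1$ in objective $a$ and $2$ elsewhere, and make the other rows negative. By (3),
$$\mathbb E\,\mathrm{HV}(\lambda Y+G)=\lambda^M\mathrm{HV}(Y)+\tfrac12\lambda^{M-1}\mathbb E|G_i^a-G_j^a|+O(\lambda^{M-2}).$$
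Comparing with $G'$ gives the second inequality in (a). For the first, set $y_i^a=0$ and make row $j$ negative. The same expansion then holds with $\mathbb E|G_i^a|$. ∎

### A.3. Proofs of the Sign Theorems

Let $\kappa_q=\mathrm{Cov}(f(\cdot),f_q)$. Call a finite set $T$ of queries *flexible* if, for every $\bar x\in\mathcal X$ and $h\in\mathbb R^M$, the span of $\{\kappa_q:q\in T\}$ contains functions $\psi,\varphi$ with
$$\psi(\bar x)=h,\qquad\varphi(\bar x)=0,\qquad\varphi^m(x)<0\ \text{ for all }m\text{ and }x\ne\bar x .$$

**Lemma A.1.** *For a regular prior, there is a flexible set disjoint from any given finite set $F$ of queries.*

*Proof.* Suppose a continuous functional $\ell$ on $C^2$ annihilates every $\kappa_q$ with $q\notin F$. Then $\ell(f-\mu_0)$ is independent of the values $f_q$, $q\notin F$. These values determine $f$, so its variance is zero and $\ell=0$. By Hahn–Banach, these $\kappa_q$ have dense span in $C^2$.

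Let $\mathcal P$ be the finite-dimensional space of $\mathbb R^M$-valued polynomials of degree at most two. For any $\eta>0$, there are a finite $T$ disjoint from $F$ and a linear map $J:\mathcal P\to\mathrm{span}\{\kappa_q:q\in T\}$ with $\|Jp-p\|_{C^2}\le\eta\|p\|_{C^2}$.

Consider the map sending an affine $p$ to the value and gradient of $Jp$ at $\bar x$. For small $\eta$ it is invertible, with inverse bounded uniformly in $\bar x$. This supplies $\psi$.

Next put $p_0^m(x)=-|x-\bar x|^2$. Choose an affine $p_1$ of norm $O(\eta)$ so that $\varphi=J(p_0-p_1)$ has zero value and gradient at $\bar x$. Each $\varphi^m$ has Hessian $-2I+O(\eta)$ throughout the convex set $\mathcal X$, uniformly in $\bar x$. For small $\eta$ it is therefore negative away from $\bar x$. ∎

**Lemma A.2.** *Suppose the past queries include a flexible set, and the next experiment has $\Gamma^{ab}(\bar x,\bar x)<0$ for some $\bar x$ and $a\ne b$. Then $\alpha<0$ with positive probability over the past observations.*

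*Proof.* The prior covariance of distinct queries is nonsingular. So their average observed values have a positive density, and suitable values make $\mu-\mu_0$ equal to any given combination of their $\kappa_q$.

Fix $h\in(0,\infty)^M$. Choose $\psi,\varphi$ as above with $(\mu_0+\psi)(\bar x)=h$, and take $\mu=\mu_0+\psi+\lambda\varphi$ with $\lambda\ge0$. For any continuous $g$,
$$\prod_m\big(h_m+g^m(\bar x)\big)_+\le V(\mu+g)\le\prod_m\Big(\max_x\,(\mu^m+g^m)(x)\Big)_+ .$$
By compactness, the right side decreases to the left side as $\lambda\to\infty$. Dominated convergence gives
$$\alpha\to\mathbb E\prod_m\big(h_m+G^m(\bar x)\big)_+-\prod_mh_m .$$
Divide by $\prod_{m\ne a,b}h_m$ and send those $h_m$ to infinity. Then send $h_a=h_b$ to infinity. The limit is $\Gamma^{ab}(\bar x,\bar x)<0$. So $\alpha<0$ for some observed values, and by continuity on an open set of them. ∎

**Proof of Theorem 5.2.** Sufficiency is Corollary 4.2. Suppose the objectives are not independent. Write $\langle\cdot,\cdot\rangle_S$ for covariance conditional on the exact values of the queries in $S$. By regularity, finitely many distinct values together with one directional derivative of $f-\mu_0$ have nonsingular covariance.

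*Step 1: choose a conditioning set.* By Lemma A.1, take three disjoint flexible sets $T_1,T_2,T_3$. To each, add one query for every objective, each at a fresh interior design.

Let $F$ be a finite set containing all three sets and a correlated pair of queries on different objectives. The covariance matrix on $F$ is not block diagonal by objective, so neither is its inverse. Thus there are $p,q\in F$, on objectives $a\ne b$, with
$$\langle f_p,f_q\rangle_{F\setminus\{p,q\}}\ne0.\tag{7}$$
One of the three sets contains neither $p$ nor $q$. Call it $T$.

Form a graph on all queries outside $T$, joining two queries when their covariance given $T$ is nonzero. Different components are independent given $T$, and remain so after conditioning on further queries. By (7), $p$ and $q$ lie in the same component.

*Step 2: each objective lies in one component.* Take two vertices on objective $m$, and parametrize the segment between their designs by $x(s)$, $0\le s\le1$. The function
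$$c(s,s')=\langle f^m(x(s)),f^m(x(s'))\rangle_T$$
is continuous. Also $c(s,s)>0$, except at the finitely many interior $s$ with $(x(s),m)\in T$. So the component is constant between these exceptional parameters. At an exceptional $s$,
$$\varepsilon^{-2}c(s-\varepsilon,s+\varepsilon)\to-\langle v,v\rangle_T<0,$$
where $v$ is the derivative of $f^m-\mu_0^m$ along the segment. The two sides are therefore joined. With Step 1, all vertices on objectives $a$ and $b$ lie in one component.

*Step 3: correlate a slope with a missing value.* By construction there is an interior $x$ with $(x,a)\in T$ and $w=(x,b)\notin T$. Add $u=\partial_1(f^a-\mu_0^a)(x)$ as a vertex, with edges defined in the same way. It is adjacent to $(x+\varepsilon e_1,a)$ for small $\varepsilon\neq 0$, because
$$\varepsilon^{-1}\langle u,f^a(x+\varepsilon e_1)\rangle_T\to\langle u,u\rangle_T>0 .$$

Take a shortest path $u,q_1,\dots,q_s,w$. Its covariance matrix given $T$ is tridiagonal, with nonzero entries $c_0,\dots,c_s$ next to the diagonal. Let $A$ be the block for $q_1,\dots,q_s$, and put $S=T\cup\{q_1,\dots,q_s\}$. The Schur complement and cofactor formulas give
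$$\langle u,f_w\rangle_S=\frac{(-1)^sc_0\cdots c_s}{\det A}\ne0,$$
where $\det A=1$ if $s=0$.

*Step 4: obtain a negative value.* Put $D^m(y)=\langle f^m(y),f_w\rangle_S$. Then
$$D^b(x)>0,\qquad D^a(x)=0,\qquad\partial_1D^a(x)\ne0 .$$
So $D^a(\bar x)D^b(\bar x)<0$ at some nearby $\bar x$.

Make the queries in $S$, repeating each noisy one many times, and propose the query $w$. As the number of repetitions grows,
$$\Gamma^{ab}(\bar x,\bar x)\to\frac{D^a(\bar x)D^b(\bar x)}{D^b(x)+\sigma_b^2}<0 .$$
Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.3.** Fix a finite set $S$ of designs whose queries include a flexible set, and fix $x\notin S$. Write $k_S$ for the kernel conditioned on exact values at $S$.

(i) Every update covariance is $B\otimes k'$ with $k'$ positive semidefinite. Sufficiency follows from (2) and Corollary 4.2. Evaluating $x$ after $S$ gives $\Gamma^{ab}(x,x)=B_{ab}k_S(x,x)$, so Lemma A.2 gives necessity.

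(ii) Sufficiency is Corollary 4.2. For necessity, normalize the noise and suppose HV-KG is always non-negative. Fix $a\ne b$. By Lemma A.2, once $S$ has been evaluated, no further evaluation increases the posterior covariance of $f^a(x)$ and $f^b(x)$.

For a dataset $\mathcal D$ covering $S$, let $\Omega_{\mathcal D}$ be the posterior precision matrix of $f(x)$. After $n$ more evaluations at $x$, that covariance is
$$\big[(\Omega_{\mathcal D}+nI)^{-1}\big]^{ab}=-\Omega_{\mathcal D}^{ab}\,n^{-2}+O(n^{-3}).$$
It is nonincreasing with limit zero, so $\Omega_{\mathcal D}^{ab}\le0$. Adding these $n$ evaluations to both $\mathcal D$ and a larger dataset $\mathcal D'$ shows that
$$0\le-\Omega_{\mathcal D'}^{ab}\le-\Omega_{\mathcal D}^{ab}.$$

Let $\mathcal D'$ repeat $S\cup\{x'\}$ many times, where $x'\ne x$. Then $\Omega_{\mathcal D'}\to B^{-1}/k_{S\cup\{x'\}}(x,x)$. The denominator tends to zero as $x'\to x$, so the bound forces $(B^{-1})_{ab}=0$. ∎

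### A.4. Estimates on a Finite Search Space

Normalize the noise. Let $Q$ be the prior precision, with $M\times M$ blocks $Q_{ij}$. Let $n_j$ count the evaluations of design $j$ by time $t$, and put $\underline n=\min_jn_j$. The posterior covariance is $\Sigma=(Q+N)^{-1}$, where $N$ has diagonal blocks $n_jI$. Positive constants $c,C$ may depend on the sample path but not on $t$.

The martingale $\mu_t$ is almost surely bounded. Evaluating $j$ gives
$$\Gamma_{il}=\Sigma_{ij}(I+\Sigma_{jj})^{-1}\Sigma_{jl}.\tag{8}$$
The matrices $\Sigma$ and $N\Sigma=I-Q\Sigma$ are bounded, and $\Sigma_{jj}\succeq(Q_{jj}+n_jI)^{-1}$. Hence, at all times,
$$\|\Gamma\|\le\frac C{(1+n_j)^2},\qquad\Gamma_{jj}\succeq\frac{cI}{(1+n_j)^2},\qquad|\alpha_j|,\ \alpha_j^+,\ |\tilde\alpha_j|\le\frac C{1+n_j}.\tag{9}$$

On each cell cut out by the hyperplanes of A.1, the hypervolumes of subsets are finitely many polynomials. Two of them either coincide or agree only on a null set. So $f$ almost surely has a neighborhood on which $X(\cdot)$ is a constant set $X$ and $V$ is a multilinear polynomial $P$ in the rows of $X$.

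Since $N_p<K$, some design lies outside $X$. If $V(f)>0$, then $X\ne\emptyset$, and we put $n_X=\min_{i\in X}n_i$. If $\underline n\to\infty$, the strong law gives $\mu_t\to f$.

**Lemma A.3.** *For every $j$, $p_t\ge e^{-C(1+n_j)}$. For $j\notin X(\mu_t)$, the same lower bound holds for the posterior expectation of $V(f)-\mathrm{HV}(f(X(\mu_t)))$. If $\underline n\to\infty$, then $p_t=e^{-\Theta(\underline n)}$.*

*Proof.* Choose $R$ so that, at all times, the entries outside row $j$ lie in $[-R,R]$ with posterior probability at least $1/2$. Given such entries, $f_j$ has bounded mean and precision $Q_{jj}+n_jI$. So each of the cubes $[R+1,R+2]^M$ and $[-2,-1]^M$ has conditional probability at least $e^{-C(1+n_j)}$.

On the first cube $X(f)=\{j\}$, and every set omitting $j$ has regret at least one. On the second cube $j\notin X(f)$. This proves the lower bounds.

If $\underline n\to\infty$, then $X(\cdot)$ is eventually constant on a ball of fixed radius around $\mu_t$. Since $\Sigma\preceq I/\underline n$, a Gaussian tail bound gives the upper bound. ∎

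**Lemma A.4.** *Suppose $\underline n\to\infty$. For the update $G$ from evaluating $j$, put*
$$d_j=\mathbb E\,P(\mu_t+G)-P(\mu_t),\qquad A_{il}(y)=\sum_{a\ne b}P^{ab}_{il}(y)\,Q^{ab}_{il}.$$
*Then $\alpha_j=d_j+O(e^{-cn_j^2})$ and $\tilde\alpha_j=O(e^{-cn_j^2})$. For $j\in X$,*
$$d_j=-\frac1{n_j^2}\Big[\sum_{l\in X}\frac{A_{jl}(\mu_t)}{n_l}+O\Big(\frac1{\underline n\,n_X}\Big)\Big].\tag{10}$$
*If $X\ne\emptyset$ and $j\notin X$, then $d_j$ and the covariance of $G$ on $X$ are both $O((n_jn_X)^{-2})$.*

*Proof.* Eventually $V=P$ on a ball of fixed radius around $\mu_t$. By (9) and polynomial growth, replacing $V$ by $P$ costs $O(e^{-cn_j^2})$. This also holds for $\tilde G$, and $\mathbb E\,P(\mu_t+\tilde G)=P(\mu_t)$ by multilinearity.

The identity $\Sigma=N^{-1}-N^{-1}(Q-Q\Sigma Q)N^{-1}$ gives
$$\Sigma_{ij}=\frac{\delta_{ij}I}{n_j}-\frac{Q_{ij}+O(1/\underline n)}{n_in_j}.\tag{11}$$
Together with (8) and (4), this proves the assertions for $j\notin X$.

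Also $(I+\Sigma_{jj})^{-1}=(1+1/n_j)^{-1}I+O(n_j^{-2})$. For $i,j,l\in X$ and $a\ne b$, it follows that
$$n_j^2\,\Gamma^{ab}_{il}=-\delta_{ij}\frac{Q^{ab}_{jl}}{n_l}-\delta_{jl}\frac{Q^{ab}_{ij}}{n_i}+O\Big(\frac1{\underline n\,n_X}\Big).$$
Substitute into (4) and use the symmetry of $A$. The remainder in (4) is $O(n_j^{-4}n_X^{-2})$, which is absorbed in (10). ∎

**Lemma A.5.** *Let $g\ge0$ on $\mathbb R^M$ be convex in each variable and of polynomial growth. Suppose $g\ge g(0)+1$ on $[L,2L]^M$, where $L\ge1$. For a standard Gaussian $Z$,*
$$\mathbb E\,g(Z)-g(0)\ge e^{-CL^2},$$
*where $C$ depends only on $M$ and an upper bound for $g(0)$.*

*Proof.* For $z\in\mathbb R^M$, put $u_m(s)=g(z_1,\dots,z_{m-1},s,0,\dots,0)$. Let $J_m(z)=\mathbb E\,u_m(\xi)-u_m(0)\ge0$, where $\xi$ is standard normal. Telescoping gives $\mathbb E\,g(Z)-g(0)=\mathbb E\sum_mJ_m(Z)$.

Fix $z\in[L,2L]^M$ and put $\delta=1/M$. Let $m$ be the first index with $u_m(z_m)\ge g(0)+m\delta$. Then $u_m(0)\le g(0)+1$ and $u_m(z_m)-u_m(0)\ge\delta$.

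Let $\zeta$ be a subgradient of $u_m$ at zero, and put $v(s)=u_m(s)-u_m(0)-\zeta s$. This function is convex and non-negative, and $J_m(z)=\mathbb E\,v(\xi)$.

- If $\zeta\le\delta/(4L)$, then $v(z_m)\ge\delta/2$, so $v\ge\delta/2$ on $[2L,\infty)$.
- Otherwise, $u_m\ge0$ gives $v(s)\ge\delta$ for $s\le-4L(g(0)+2)/\delta$.

In both cases $J_m(z)\ge e^{-CL^2}$. The cube also has Gaussian probability at least $e^{-CL^2}$. ∎

**Lemma A.6.** *Suppose the policy uses one of the three acquisition functions, and that the value of each design $j$ is at least $e^{-C(1+n_j)^2}$ at all times. Then $\underline n\ge c\sqrt{\log t}$ eventually. If the values are also $O(e^{-cn_j^2})$, then $\underline n\ge ct$ eventually.*

*Proof.* By time $t$, some design has been evaluated at least $t/K$ times. At its most recent selection, its value was at most $C/t$ by (9). Under the extra hypothesis it was at most $Ce^{-ct^2}$. No design had a larger value at that moment. Apply the lower bound and use that counts never decrease. ∎

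### A.5. Proofs of the Rate Theorems

**Proof of Theorem 7.1.** The objectives of $\tilde G$ are independent, and $V$ is separately convex. Applying Jensen's inequality to one objective at a time gives $\tilde\alpha\ge0$. If the objectives of $f$ are independent, $G$ and $\tilde G$ have the same law.

In the finite setting, consider evaluating $j$. Write column $m$ of $\tilde G$ as $Z_mv^m$ plus an independent centered residual, where $Z_m$ is its standardized $j$-th entry. By separate convexity, dropping the residuals can only decrease $\tilde\alpha_j$.

By (9), $v_j^m\ge c/(1+n_j)$. If every $Z_m\ge L=C(1+n_j)$, with $C$ large enough, design $j$ alone has hypervolume at least $V(\mu_t)+1$. Lemma A.5 gives
$$\tilde\alpha_j\ge e^{-C(1+n_j)^2}.\tag{12}$$
So $\underline n\to\infty$ by Lemma A.6. Lemmas A.4 and A.6 then give $\underline n\ge ct$, and Lemma A.3 gives the rate. ∎

**Proof of Theorem 6.1.** Part (i) follows from Theorem 7.1. For (ii), $Q$ has a nonzero entry between two different objectives. There are two cases.

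*Case 1: some $Q^{ab}_{ii}\ne0$ with $a\ne b$.* At the staircase configuration for the single index $i$, (6) gives $A_{ii}\to2Q^{ab}_{ii}$. So on a nonempty open set of $f$, we have $X=\{i\}$ and $\gamma:=A_{ii}(f)\ne0$.

*Case 2: every $Q_{ii}$ is diagonal.* Then every $A_{ii}$ vanishes, and some $Q^{ab}_{il}\ne0$ with $i\ne l$ and $a\ne b$. At the staircase configuration for $(i,l)$, (6) gives $A_{il}\to-Q^{ab}_{il}$. Since $N_p\ge2$, on a nonempty open set of $f$ we have $X=\{i,l\}$ and $\gamma:=A_{il}(f)\ne0$.

Work on the relevant event, which has positive probability, and suppose $\underline n/\sqrt t\to\infty$. Let $n'=\max_{l\in X}n_l\le t$. By Lemma A.4, every least-evaluated member $i$ of $X$ and every $j\notin X$ satisfy
$$\alpha_i=-\frac{\gamma+o(1)}{n_X^2\,n'},\qquad\alpha_j=o\Big(\frac1{n_X^2\,t}\Big).$$
If $\gamma<0$, designs outside $X$ are eventually never selected. If $\gamma>0$, no least-evaluated member of $X$ is selected after some time, so $n_X$ stays bounded. Both conclusions contradict $\underline n\to\infty$.

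Thus $\liminf\underline n/\sqrt t<\infty$, and Lemma A.3 proves (ii). ∎

**Proof of Theorem 6.2.** Let $\beta_+>\beta_->0$ be the eigenvalues of $B$ after normalizing the noise. Put $\tau=B_{12}/(\beta_+-\beta_-)$. Diagonalizing $B$ shows that the posterior cross-covariance is $\tau(\Sigma_+-\Sigma_-)$, where
$$\Sigma_\pm=\big(k^{-1}/\beta_\pm+\mathrm{diag}(n_j)\big)^{-1}.$$
If $\underline n$ stays bounded, Lemma A.3 gives (ii) and the first sentence of (i). So suppose $\underline n\to\infty$.

Order $X$ as in (5), and let $\mathrm{St}$ denote the corresponding staircase sum. For symmetric $W$, $\mathrm{St}(W)=\mathrm{tr}(\Lambda W_{XX})$. Here $\Lambda$ is the positive definite tridiagonal matrix with diagonal entries $1$ and adjacent entries $-1/2$. By (11) and positive definiteness of $k^{-1}$,
$$\Psi:=\mathrm{St}(\Sigma_+-\Sigma_-)=\Theta(n_X^{-2}).\tag{13}$$
Evaluating $j$ subtracts $u_\pm u_\pm^\top$ from $\Sigma_\pm$, where $u_\pm=\Sigma_\pm e_j/\sqrt{1+(\Sigma_\pm)_{jj}}$. By (4) and (5),
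$$d_j/\tau=\mathrm{St}(u_+u_+^\top)-\mathrm{St}(u_-u_-^\top),\tag{14}$$
which is exactly the resulting decrease in $\Psi$.

Let $j\notin X$. If $k$ is diagonal, then $G$ vanishes on $X$ and $d_j=0$. Otherwise put $w_l=(k^{-1})_{lj}/n_l$ for $l\in X$, so that $|w|=\Theta(1/n_X)$. By (11), the restriction of $u_\pm$ to $X$ is $-(w+o(|w|))/(\beta_\pm n_j)$. Since $\beta_+>\beta_-$, eventually
$$d_j/\tau\le-c\,(n_jn_X)^{-2}.\tag{15}$$

*Part (i): $\tau>0$.* For $j\notin X$ we now have $\alpha_j\le Ce^{-cn_j^2}$. For $i,l\in X$,
$$A_{il}=2(B^{-1})_{12}\,\Lambda_{il}\,(k^{-1})_{il}.$$
Since $(B^{-1})_{12}<0$, the matrix $-A$ is positive definite by the Schur product theorem. Lemma A.4 gives
$$\sum_{i\in X}n_i\alpha_i=-\sum_{i,l\in X}\frac{A_{il}}{n_in_l}+o(n_X^{-2})\ge c\,n_X^{-2}.$$
So some member of $X$ has value at least $c/t^3$. Eventually, a design $j\notin X$ can be selected only if $Ce^{-cn_j^2}\ge c/t^3$. Thus $n_j=O(\sqrt{\log t})$, and Lemma A.3 applies.

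*Part (ii): $\tau<0$.* For $j\notin X$, eventually $\alpha_j\ge0$. This is immediate when $k$ is diagonal. Otherwise, retaining the set $X$ gives $\alpha_j\ge d_j-O(e^{-cn_j^2n_X^2})$, and (15) applies.

Hence every selected $i\in X$ eventually has $\alpha_i\ge0$, and so $d_i\ge-Ce^{-cn_i^2}$. By (14), evaluating it decreases $\Psi$ by at most $Ce^{-cn_i^2}$. Evaluations outside $X$ do not decrease $\Psi$. The total decrease after time $t$ is therefore at most
$$C\sum_{n\ge n_X}e^{-cn^2}=o(n_X^{-2}).$$
But (13) says that $\Psi\ge cn_X^{-2}$ at time $t$ and that $\Psi\to0$. This contradiction shows that $\underline n$ is bounded.

*Sharpness in (i) for diagonal $k$.* We verify the lower bound in Lemma A.6 at all times, without assuming $\underline n\to\infty$. Evaluating $j$ changes only row $j$.

If $j\notin X(\mu_t)$, the change in $V$ is non-negative. It is at least one when $G_j$ lies in a suitable fixed unit cube. By (9), this has probability at least $e^{-C(1+n_j)^2}$.

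If $j\in X(\mu_t)$, then $\Gamma^{12}_{jj}\ge0$, because a scalar update variance increases with the prior variance. By Theorem 4.1, replacing $G$ by $\tilde G$ cannot increase the expected hypervolume of the fixed set $X(\mu_t)$. The proof of (12) applies to that hypervolume in place of $V$.

So $\alpha_j\ge e^{-C(1+n_j)^2}$ in both cases. Lemmas A.6 and A.3 give the matching rate. ∎

**Proof of Theorem 6.3.** When $G_j$ lies in a suitable fixed unit cube, design $j$ alone has hypervolume at least $V(\mu_t)+1$. By (9), $\alpha_j^+\ge e^{-C(1+n_j)^2}$. Lemma A.6 gives $\underline n\ge c\sqrt{\log t}$.

Work on $\{V(f)>0\}$. Since $X$ is a smallest maximizer, each row $f_i$ with $i\in X$ is positive and lies outside the closed region dominated by the other members. So the gradient $\nabla_iP(f)$ with respect to that row is nonzero.

For an evaluation of $i\in X$, (8) and (11) show that $\nabla P(\mu_t)\cdot G$ is a centered Gaussian with standard deviation $(|\nabla_iP(f)|+o(1))/n_i$. The rest of the change in $V$ has expected absolute value $O(n_i^{-2})$. Therefore
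$$\max_{i\in X}\alpha_i^+\ge c/n_X .$$
For $j\notin X$, the covariance bound in Lemma A.4 gives
$$\alpha_j^+\le\frac C{n_jn_X}+Ce^{-cn_j^2}.$$
The first term is $o(1/n_X)$. So eventually $j$ is selected only if $Ce^{-cn_j^2}\ge c/(2t)$, which gives $n_j=O(\sqrt{\log t})$. Lemma A.3 yields the rate for $p_t$.

Eventually $X(\mu_t)=X$, so the same lemma bounds the posterior expected regret below by $e^{-C\sqrt{\log t}}$. This holds on an event of positive probability, and regret is non-negative. Fatou's lemma proves the last assertion. ∎
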